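# Neural Collapse with Overlapping Labels: Unconstrained ReLU Features Assign Each Neuron to One Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Under cross-entropy loss with unconstrained ReLU features, the optimal class-means are orthogonal for every class imbalance (Dang et al., 2024). Since they are also non-negative, each neuron fires on a single class. We ask what a neuron represents when a sample may carry several labels, and we prove in three settings that it represents one label, however wide the model is. When labels co-occur evenly, we find all global minimizers. Their neurons are maximum intersecting families of label sets, which the Erdős–Ko–Rado theorem identifies with labels. For arbitrary label imbalance and vanishing regularization, the single-label geometry persists under an explicit overlap condition whose constant is asymptotically sharp. For binary cross-entropy with independent, arbitrarily imbalanced labels, we obtain the minimizers and the collapse threshold of every label in closed form. We also construct datasets with a global minimizer in which no neuron represents a label.

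## 1 Introduction

Classifiers trained to convergence with cross-entropy (CE) exhibit *Neural Collapse* (Papyan et al., 2020): the last-layer features of each class merge, and the class-means form a rigid configuration. Most explanations treat the features as free vectors. Those models are rotation invariant, so they say nothing about individual neurons.

Requiring non-negative features, as after a ReLU, removes this invariance. Dang et al. (2024) solve the resulting problem for arbitrary class sizes and find orthogonal class-means. Non-negative orthogonal vectors have disjoint supports, so every active neuron is owned by one class.

In single-label data, a class is both a group of samples with the same target and an output of the network. The two notions separate once an image may show both a cat and a dog. *Which of them owns a neuron?* A wide model could give each label combination its own neurons, give each label its own neurons, or mix labels in some other way.

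**Comparison to Li et al. (2024):** The closest work on multi-label collapse allows features of either sign and assumes balance among label sets of the same size. It shows that multi-label features are scaled averages of single-label features. Its minimizers are determined only up to rotation, so the question above cannot arise. With non-negative features, global optimality becomes a copositivity condition, and singular values alone no longer decide it. We verify this condition by exploiting pairs of samples that have no label in common. Our contributions are as follows.

- For evenly co-occurring labels, we determine all global minimizers at every regularization level and every width $d\ge K$, where $K$ is the number of labels. Each neuron belongs to one label. We also show where this conclusion stops.
- For arbitrary label frequencies and limited overlap, we prove that the geometry of Dang et al. (2024) survives as the regularization vanishes, with label counts replacing class sizes.
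- For binary CE with independent labels, we solve the imbalanced problem in closed form. Here and in the first setting, selectivity remains exact under small perturbations of the label distribution.

**Notation:** We write $[K]=\{1,\dots,K\}$, $P=I_K-\frac1K\mathbf 1\mathbf 1^\top$ and $\kappa=K/(K-1)$. The standard basis vectors are $e_k$, the indicator vector of $S\subseteq[K]$ is $y_S$, and $v(S)=\sum_{k\in S}v_k$. Norms are Euclidean or Frobenius. The positive and negative parts $x^+,x^-\ge0$ are taken entrywise.

## 2 Related Works

**Neural Collapse with one label per sample:** Sign-unconstrained features are analyzed by Zhu et al. (2021) for balanced data, and by Fang et al. (2021) and Thrampoulidis et al. (2022) under imbalance. Orthogonal frames of non-negative features appear in Kini et al. (2023), Dang et al. (2024) and Hong & Ling (2024). Min et al. (2025) obtain them from gradient flow on orthogonally separable inputs.

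**Neural Collapse with general targets:** Zhao et al. (2024) reduce soft-label CE with vanishing regularization to a margin problem, and we use the same kind of reduction. Massion et al. (2026) treat general label encodings under squared loss. Like Li et al. (2024), both allow features of either sign.

**Non-negativity and selective neurons:** Whittington et al. (2023) and Dorrell et al. (2025) show that non-negativity and energy penalties can make each neuron encode one source. Their analyses use representations that are affine in the sources. Our features are arbitrary non-negative functions of the sample, and their additivity over labels is a conclusion. The role of single-label samples in Section 4.1 resembles the separability condition of Donoho & Stodden (2003).

**Intersecting families:** We borrow the spectral proof of the Erdős–Ko–Rado theorem through Hoffman's ratio bound (Lovász, 1979), and its product-measure form (Friedgut, 2008). The facts about Steiner systems used below are classical; see Godsil & Meagher (2016).

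## 3 Problem Setup

**Multi-label cross-entropy:** Sample $i\in[N]$ has a nonempty label set $S_i\subsetneq[K]$. Let $n_S$ count the samples with label set $S$, and let $N_k\ge1$ count those carrying label $k$. We use the pick-all-labels loss

$$\ell(z,S)=\sum_{k\in S}\mathcal L_{CE}(z,e_k)=|S|\log\sum_{m=1}^Ke^{z_m}-y_S^\top z .$$

**Unconstrained ReLU features model ($\mathrm{UFM}_+$):** Let $W\in\mathbb R^{K\times d}$ have rows $w_k$, and let $H\in\mathbb R^{d\times N}$ have columns $h_i$. We study

$$\min_{W,\;H\ge0}\ \frac1N\sum_{i=1}^N\ell(Wh_i,S_i)+\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2, \tag{1}$$

where $\lambda_W,\lambda_H>0$. Write $L(WH)$ for the first term and $\lambda=\sqrt{\lambda_W\lambda_H}$. If every $S_i$ is a singleton, (1) is the problem of Dang et al. (2024).

**Neurons:** A *neuron* is a row $f\in\mathbb R^N_+$ of $H$. It *belongs to label $k$* if $f_i>0$ exactly when $k\in S_i$.

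**Regular and rigid levels:** *Level $s$* consists of the $\nu_s$ samples with exactly $s$ labels. A nonempty level is *regular* if the following hold.

1. All labels occur in it equally often, and so do all pairs of labels.
2. For a sample $i$ of the level and a label $k\notin S_i$, the number of samples of the level that carry $k$ and share no label with $i$ is positive and independent of $(i,k)$.
3. The graph joining samples of the level that share no label is connected.

A family of samples is *intersecting* if any two of them share a label. The *star* of $k$ consists of the samples of the level that carry $k$, and it contains a fraction $s/K$ of the level. A regular level is *rigid* if every intersecting family of this size is a star.

Lemma A.3 gives two classes of regular and rigid levels.

- *Complete levels:* all $s$-subsets of $[K]$ occur equally often, and $s<K/2$.
- *Steiner levels:* the blocks of a Steiner system $S(2,s,K)$ occur equally often, and $K>s^3-2s^2+2s$. Here every pair of labels lies in exactly one block, so there are fewer than $K^2$ distinct label sets.

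## 4 Main Result: Global Structure of Multi-Label $\mathrm{UFM}_+$

For $\tau>0$, define $M_s>0$ and $\varepsilon_s$ by

$$M_s=\tau\varepsilon_s,\qquad \varepsilon_s=\frac{K-s}{se^{M_s}+K-s}. \tag{2}$$

As $\tau$ increases from $0$ to $\infty$, $\varepsilon_s$ decreases strictly from $1-s/K$ to $0$. Hence the equation

$$\sum_s s\nu_s\varepsilon_s^2=(K-1)N^2\lambda^2 \tag{3}$$

has a solution $\tau>0$, necessarily unique, if and only if $\sum_ss\nu_s(1-s/K)^2>(K-1)N^2\lambda^2$.

**Theorem 4.1 (Geometry of multi-label minimizers).** *Let $d\ge K$. Assume that every nonempty level is regular and that at least one is rigid. If (3) has no solution, the only global minimizer of (1) is $(0,0)$. Otherwise, $(W,H)$ is a global minimizer if and only if there are $x_1,\dots,x_K\in\mathbb R^d_+$ with the following properties.*

*(a) Label orthogonality:* $\ x_k^\top x_l=0$ *for* $k\ne l$, *and* $\|x_k\|^2=1/(\tau N\lambda_H)$.

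*(b) Additive features:* $\ h_i=M_{|S_i|}\sum_{k\in S_i}x_k$.

*(c) Classifier:* $\ w_k=\tau N\lambda_H\big(x_k-\frac1K\sum_mx_m\big)$.

*In particular, $Wh_i=M_{|S_i|}Py_{S_i}$, and every nonzero neuron belongs to a label.*

The proof is in Appendix A. We bound the loss by a tangent plane, which separates the objective into one term per neuron. For any two samples with no common label, the product of a neuron's activations is non-negative. Summing these products gives the bound we need. Equality forces the neuron to fire on a maximum intersecting family in each level.

**Features record label overlap:** The cosine between $h_i$ and $h_j$ equals $|S_i\cap S_j|/\sqrt{|S_i||S_j|}$. No single-label samples are required, so the model isolates labels that it never sees alone.

**Rare levels do not collapse:** The counts $\nu_s$ may be arbitrarily imbalanced, and they affect the margins $M_s$ only through $\tau$. Thus either all levels have zero features or none does.

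**Proposition 4.2 (Limits of label selectivity).**

*(a) Suppose the complements $[K]\setminus S_i$ satisfy the hypotheses of Theorem 4.1, as when all $s$-subsets occur equally often for some $s>K/2$. Then every nonzero neuron of a global minimizer fires exactly on the samples that lack some fixed label.*

*(b) Let $q$ be a prime power, $s=q+1$ and $d=K=s^3-2s^2+2s$. There is a Steiner system $S(2,s,K)$ for which, whenever (3) is solvable, some global minimizer has $K$ nonzero neurons and none of them belongs to a label.*

### 4.1 Arbitrary Label Imbalance

We now drop all symmetry. Let $\mathcal M$ be the family of label sets of size at least two that occur in the data. Define the overlap of label $k$ by

$$\theta_k=\sum_{S\in\mathcal M,\,S\ni k}\frac{K-1}{K-|S|}\sum_{l\in S}\frac{n_S}{\sqrt{N_kN_l}},\qquad\theta=\max_k\theta_k .$$

Let $\bar s$ be the largest size of a label set. Let $\Delta$ be the maximum, over $S\in\mathcal M$, of the number of labels covered by the members of $\mathcal M$ that meet $S$. Put $\eta=\Delta/(K-\bar s)$, with $\eta=0$ if $\mathcal M$ is empty. Thus $\eta$ is small when co-occurrence is sparse.

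**Theorem 4.3 (Imbalanced labels).** *Fix the dataset and $d\ge K$. Take global minimizers of (1) along a sequence with $\lambda\to0$, and normalize them as*

$$\widetilde W=\frac{(\lambda_W/\lambda_H)^{1/4}\,W}{\sqrt{\log(1/\lambda)}},\qquad \widetilde H=\frac{(\lambda_H/\lambda_W)^{1/4}\,H}{\sqrt{\log(1/\lambda)}} .$$

*The normalized sequence is bounded, and the following hold.*

*(a) If $\theta(1+3\eta+\eta^2)<1$, then for every limit point there are pairwise orthogonal $x_k\in\mathbb R^d_+$ with*

$$\widetilde h_i=\sum_{k\in S_i}x_k,\qquad\|x_k\|^2=\sqrt{\frac{K-1}{KN_k}},\qquad \widetilde w_k=\frac{K\sqrt{N_k}\,x_k-\sum_m\sqrt{N_m}\,x_m}{\sqrt{K(K-1)}} . \tag{4}$$

*(b) If some label $k$ lies in exactly one member of $\mathcal M$ and $\theta_k>1$, then no limit point has this form.*

The proof is in Appendix B.

**The geometry ignores co-occurrence:** The norms and classifiers in (4) are the limiting ones of Dang et al. (2024) for class sizes $N_k$. Under the condition in (a), they do not depend on which labels appear together.

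**The constant is sharp:** If the members of $\mathcal M$ are disjoint and of bounded size, the two parts place the transition at $\theta=1-O(1/K)$, for every imbalance. For example, suppose two equally frequent labels co-occur only with each other. Then (4) holds until they share a fraction $\frac12-O(1/K)$ of their samples.

### 4.2 Binary Cross-Entropy and Minority Collapse

The other standard multi-label loss is $\ell(z,S)=\sum_k\log(1+e^{z_k})-y_S^\top z$. Consider (1) with this loss, logits $Wh_i+b$, an unpenalized bias $b$, and arbitrary $S_i\subseteq[K]$. Put $p_k=N_k/N$ and

$$m_k=\log\left[\Big(\frac{\sqrt{N_k}}{N\lambda}-1\Big)\Big(\frac{N-N_k}{N\lambda\sqrt{N_k}}-1\Big)\right]\quad\text{if }\sqrt{N_k}\,(1-p_k)>N\lambda,$$

and $m_k=0$ otherwise.

**Theorem 4.4 (Independent imbalanced labels).** *Let $d\ge K$. Assume that the labels are mutually independent under the empirical distribution, with $0<p_k<1/2$. Then every global minimizer satisfies*

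$$h_i=\sum_{k\in S_i}x_k,\qquad\|x_k\|^2=\sqrt{\frac{\lambda_W}{\lambda_HN_k}}\;m_k,\qquad w_k=\sqrt{\frac{\lambda_HN_k}{\lambda_W}}\;x_k$$

*for pairwise orthogonal $x_k\in\mathbb R^d_+$. Label $k$ receives no neuron if and only if $\sqrt{N_k}\,(1-p_k)\le N\lambda$.*

A label with $p_k>1/2$ is handled by negating that label and its logit. Its neurons then signal its absence.

Selectivity does not require exact balance or exact independence.

**Corollary 4.5 (Stability).** *Fix $K$, $d$, $\lambda_W$ and the product $N\lambda_H$. Let $\mu^*$ be the distribution of label sets of a dataset in Theorem 4.1, with (3) solvable, or in Theorem 4.4. For every dataset whose distribution has the same support and is sufficiently close to $\mu^*$, every nonzero neuron of every global minimizer belongs to a label.*

In particular, this holds with probability tending to one for $N\to\infty$ independent draws from $\mu^*$. Both results are proved in Appendix C.

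## 5 Concluding Remarks

In the settings studied here, the orthogonal frame of ReLU features is indexed by labels, and each sample is represented by the sum of its label vectors, up to scale. Extra width only duplicates neurons or leaves them unused.

The results are theoretical and assume $d\ge K$. Theorem 4.3 concerns vanishing regularization, and the neighborhood in Corollary 4.5 is not quantified. Our conditions do not characterize all datasets with selective neurons. Softmax CE with labels that are both heavily overlapping and strongly imbalanced remains open.

# Appendix

Call $R\in\mathbb R^{K\times N}$ a *certificate* if $\|Rf\|\le\|f\|$ for all $f\ge0$. Call $f\ge0$ *tight* if equality holds. Let $y^k\in\mathbb R^N$ be the indicator of the samples carrying label $k$.

## A Proof of Theorem 4.1 and Proposition 4.2

**Step 1: We construct a certificate.** Suppose (3) is solvable, and let $Z^*$ have columns $M_{|S_i|}Py_{S_i}$. For $|S|=s$, differentiation gives

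$$-\nabla\ell(M_sPy_S,S)=\frac{K}{se^{M_s}+K-s}\,Py_S .$$

Hence $\nabla L(Z^*)=-\lambda R$, where the columns of $R$ in level $s$ are $c_sPy_{S_i}$ with

$$c_s=\frac{K\varepsilon_s}{(K-s)N\lambda}.$$

Let $Y_s$ be the label matrix of level $s$, and let $f_{(s)}$ be the restriction of $f$ to that level. With $B_s$ as in Lemma A.2, equation (3) says that $\sum_sc_s^2B_s=1$. For $f\ge0$, that lemma and Cauchy–Schwarz give

$$\|Rf\|\le\sum_sc_s\|PY_sf_{(s)}\|\le\sum_sc_s\sqrt{B_s}\,\|f_{(s)}\|\le\|f\|. \tag{5}$$

If (3) has no solution, take $M_s=0$ and $\varepsilon_s=1-s/K$. Then $\sum_sc_s^2B_s\le1$, so (5) still holds, and $(0,0)$ attains the bound of Lemma A.1(c). Every minimizer therefore has $PWH=0$. Its penalty equals $\lambda\langle R,WH\rangle=0$, so it is $(0,0)$. From now on we assume that (3) is solvable.

**Step 2: We identify the tight vectors.** Let $f\ne0$ be tight. Equality in (5) implies that every $f_{(s)}$ is nonzero and attains equality in Lemma A.2. It also implies that every $PY_sf_{(s)}$ is a positive multiple of $Rf$.

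In a rigid level, $f_{(s)}$ must then be a positive multiple of the indicator $Y_s^\top e_k$ of a star. By (7) below, $Rf$ is a positive multiple of $Pe_k$. Now apply Lemma A.1(a). Since $c_s(1-s/K)$ is proportional to $M_s$, the vector $f$ is a positive multiple of

$$\phi^k:=\big(M_{|S_i|}\,y^k_i\big)_{i\in[N]} .$$

Conversely, (2), (3) and (7) give

$$R\phi^k=\tau N\lambda\,Pe_k,\qquad\|\phi^k\|^2=\sum_s\frac{s\nu_s}KM_s^2=\frac{\tau^2N^2\lambda^2}{\kappa}. \tag{6}$$

As $\|Pe_k\|^2=1/\kappa$, each $\phi^k$ is tight.

**Step 3: We determine the minimizers.** By Step 2 and (6), equality holds in Lemma A.1(b) exactly when properties (b) and (c) of the theorem hold for non-negative $x_k$ with disjoint supports. In that case

$$Wh_i=M_{|S_i|}PDy_{S_i},\qquad D=\tau N\lambda_H\operatorname{diag}(\|x_k\|^2).$$

The remaining condition in Lemma A.1(c) is $P(D-I)y_{S_i}=0$ for all $i$. Each vector $(D-I)y_{S_i}$ has a zero entry and every label occurs, so this is equivalent to $D=I$. Such vectors $x_k$ exist because $d\ge K$. The lower bound is therefore attained precisely at the stated points. ∎

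**Proof of Proposition 4.2.** (a) Replace (2) and (3) by

$$M_s=\tau\varepsilon_s,\qquad\varepsilon_s=\frac{s}{se^{M_s}+K-s},\qquad\sum_s(K-s)\nu_s\varepsilon_s^2=(K-1)N^2\lambda^2 .$$

The gradient formula of Step 1 now gives the columns $-\frac{K\varepsilon_s}{sN\lambda}Py_{[K]\setminus S_i}$ for $R$. Up to sign, these have the form used in Step 1 for the complemented dataset. The later steps use only $M_s=\tau\varepsilon_s$ and the equation for $\tau$, so they apply with $W$ negated. If no $\tau$ exists, the minimizer is zero as before.

(b) Take the points of the projective space $\mathrm{PG}(3,q)$ as labels, with one sample for each line. This is a Steiner system with $K=(q+1)(q^2+1)=s^3-2s^2+2s>s^2$, so it is regular by Lemma A.3. The proof that the stated points are minimizers did not use rigidity. Hence there is a minimizer with $H=cY$, where $c>0$ and $Y$ is the point–line incidence matrix.

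Let $Y'$ be the plane–line incidence matrix, which also has $K$ rows. A line has $q+1$ points and lies in $q+1$ planes. Two distinct lines either share exactly one point and one plane, or share neither. Thus $Y'^\top Y'=Y^\top Y$, and so $Y'=QY$ for an orthogonal $Q$.

The pair $(WQ^\top,cY')$ is feasible and has the same objective value. Each of its neurons fires on the lines of a plane, and these lines have no common point. ∎

### A.1 Supporting lemmas

The first lemma is the usual duality argument for regularized factorizations (Bach et al., 2008).

**Lemma A.1.** *Let $R$ be a certificate and $H\ge0$.*

*(a) Every tight $f$ satisfies $f=(R^\top Rf)^+$.*

*(b) We have $\frac{\lambda_W}2\|W\|^2+\frac{\lambda_H}2\|H\|^2\ge\lambda\langle R,WH\rangle$. Equality holds if and only if all rows of $H$ are tight and $W=\sqrt{\lambda_H/\lambda_W}\,RH^\top$.*

*(c) If $\nabla L(Z^*)=-\lambda R$, the objective of (1) is at least $L(Z^*)+\lambda\langle R,Z^*\rangle$. Equality holds if and only if it holds in (b) and $PWH=PZ^*$.*

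*Proof.* Part (a) is the first-order condition for minimizing $\|f\|^2-\|Rf\|^2$ over the orthant. In (b), the difference of the two sides equals

$$\tfrac12\big\|\sqrt{\lambda_W}\,W-\sqrt{\lambda_H}\,RH^\top\big\|^2+\tfrac{\lambda_H}2\sum_{\text{rows }f}\big(\|f\|^2-\|Rf\|^2\big).$$

For (c), add the inequality $L(WH)\ge L(Z^*)-\lambda\langle R,WH-Z^*\rangle$, and use that $\ell(\cdot,S)$ is strictly convex modulo constant vectors. ∎

**Lemma A.2.** *Let $Y\in\{0,1\}^{K\times\nu_s}$ be the label matrix of a regular level. For $f\ge0$,*

$$\|PYf\|^2\le B_s\|f\|^2,\qquad B_s=\frac{\nu_s\,s(K-s)^2}{K^2(K-1)} .$$

*If $f\ne0$ attains equality, it is a multiple of the indicator of an intersecting family containing a fraction $s/K$ of the level.*

*Proof.* Counting labels and pairs of labels gives

$$PYY^\top=gP,\qquad g=\frac{\nu_s\,s(K-s)}{K(K-1)}. \tag{7}$$

Hence $\|PYf\|^2=g\|\Pi f\|^2$, where $\Pi$ is the orthogonal projection onto the range of $Y^\top P$. This range is orthogonal to $\mathbf 1$.

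By condition 2, the disjointness graph has constant degree. Its random walk matrix $T$ is therefore symmetric, and

$$\sum_jT_{ij}y_{S_j}=\frac s{K-s}(\mathbf 1-y_{S_i}).$$

So $T$ acts on the range of $\Pi$ as multiplication by $-s/(K-s)$. Since $I-T\succeq0$ and $f^\top Tf\ge0$,

$$\frac K{K-s}\|\Pi f\|^2\le f^\top(I-T)f\le\|f\|^2 .$$

This is the claimed inequality.

At equality, $f^\top Tf=0$, so the support of $f$ is intersecting. Also $f-\Pi f\in\ker(I-T)$. By connectivity, $f-\Pi f=c\mathbf 1$, where $c$ is the mean of $f$. Wherever $f_i>0$ we have

$$0=(Tf)_i=c-\frac s{K-s}(f_i-c),$$

that is, $f_i=cK/s$. The support therefore has density $s/K$. ∎

**Lemma A.3.** *Complete levels with $s<K/2$ are regular and rigid. A level formed by a Steiner system is regular if $K>s^2$, and rigid if $K>s^3-2s^2+2s$.*

*Proof.* Repeating all label sets equally often affects neither property. For complete levels, conditions 1 and 2 are immediate, and the Kneser graph is connected for $K>2s$. Rigidity is the Erdős–Ko–Rado theorem with its equality case: for $K>2s$, an intersecting family of $s$-subsets of $[K]$ has at most $\binom{K-1}{s-1}$ members, with equality only for stars (Erdős et al., 1961; Hilton & Milner, 1967).

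In a Steiner system, each point lies in $r=(K-1)/(s-1)$ blocks. Through a point outside a given block, exactly $r-s$ blocks miss that block. The disjointness graph thus has degree $(K-s)(r-s)/s$, which exceeds $s-1$ when $K>s^2$. Its adjacency matrix is $\mathbf 1\mathbf 1^\top+(s-1)I-Y^\top Y$, whose eigenvalues on $\mathbf 1^\perp$ are at most $s-1$. So the graph is connected.

Consider an intersecting family with no common point. Every point lies in at most $s$ members, because these meet a member avoiding that point in distinct points. Counting through the points of one member bounds the size of the family by $s(s-1)+1$. This is less than $r$ when $K>s^3-2s^2+2s$. ∎

## B Proof of Theorem 4.3

Sums over $S$ range over $\mathcal M$. Put

$$a_k=N_k^{-1/2},\qquad\beta_S=\frac{a(S)}{K-|S|},\qquad\Omega=\sum_k\sqrt{N_k/\kappa},\qquad\Lambda=\log(1/\lambda).$$

Then $\theta_k=(K-1)a_k\sum_{S\ni k}n_S\beta_S$.

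**Step 1: We pass to a margin problem.** The penalty in (1) equals $\frac{\lambda\Lambda}2(\|\widetilde W\|^2+\|\widetilde H\|^2)$. With $\bar z$ the mean of $z$ on $S_i$,

$$\frac{\ell(z,S_i)}{|S_i|}-\log|S_i|=\log\Big(1+\frac{\sum_{m\notin S_i}e^{z_m}}{\sum_{k\in S_i}e^{z_k}}\Big)+\log\Big(\frac1{|S_i|}\sum_{k\in S_i}e^{z_k-\bar z}\Big). \tag{8}$$

Both terms on the right are non-negative.

The configuration (4) has logits $Py_{S_i}$ and satisfies $\|\widetilde W\|^2=\|\widetilde H\|^2=\Omega$. After undoing the normalization, its loss exceeds $\frac1N\sum_i|S_i|\log|S_i|$ by at most $Ke^{-\Lambda}=K\lambda$. By comparison, a minimizer satisfies

$$\tfrac12\big(\|\widetilde W\|^2+\|\widetilde H\|^2\big)\le\Omega+K/\Lambda,$$

and both terms in (8) are $O(\lambda\Lambda)$. The second term gives $z_k-\bar z=O(1)$ for $k\in S_i$. The first then gives $\bar z-z_m\ge\Lambda-\log\Lambda-O(1)$ for $m\notin S_i$.

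So the normalized sequence is bounded. Every limit point, with $Z=\widetilde W\widetilde H$, satisfies

$$\tfrac12\big(\|\widetilde W\|^2+\|\widetilde H\|^2\big)\le\Omega,\qquad Z_{ki}=Z_{li}\ge Z_{mi}+1\quad(k,l\in S_i,\ m\notin S_i). \tag{9}$$

**Step 2: We construct a dual matrix.** Assume the hypothesis of (a). The number $\theta_k<1$ is at least the fraction of samples with label $k$ that carry another label. Hence $n_{\{k\}}>0$. Define

$$r_S=\sum_{k\in S}(a_k+\beta_S)e_k,\qquad G_S=Pr_S,\qquad n_{\{k\}}G_{\{k\}}=\kappa\sqrt{N_k}\,Pe_k-\sum_{S\ni k}n_SG_S .$$

Let $G$ have columns $G_{S_i}$, and put $R=G/\sqrt\kappa$. By construction,

$$Ry^k=\sqrt{\kappa N_k}\,Pe_k. \tag{10}$$

Since $\mathbf 1^\top r_S=K\beta_S$, the vector $G_S$ has entries $a_k$ on $S$ and $-\beta_S$ elsewhere. The vector $G_{\{k\}}$ has entry $a_k$ at $k$, and its other entries are at most

$$-\frac{(1-\theta_k)\sqrt{N_k}}{(K-1)\,n_{\{k\}}}<0 .$$

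All columns sum to zero. Therefore (9) implies

$$\langle R,Z\rangle\ge\kappa^{-1/2}\sum_ia(S_i)=\Omega, \tag{11}$$

with equality only if all margins in (9) equal $1$.

**Step 3: We show that $R$ is a certificate.** Let $f\ge0$. Averaging $f$ over samples with the same label set preserves $Rf$, and it strictly decreases $\|f\|$ unless it changes nothing. So we may assume that $f$ takes a single value $f_S$ on each label set. Put

$$v_k=\sqrt{N_k}\,f_{\{k\}},\qquad\delta_S=f_S-\sum_{k\in S}a_kv_k,\qquad D^2=\sum_Sn_S\delta_S^2,$$

$$q=\sum_Sn_S\delta_Sr_S,\qquad\xi_S=(K-1)n_S\beta_S\delta_S .$$

Then $Gf=P(\kappa v+q)$ and $\mathbf 1^\top q=\kappa\sum_S\xi_S$. Since $v\ge0$, we also have

$$\|f\|^2\ge\|v\|^2+2\sum_Sn_S\delta_S\sum_{k\in S}a_kv_k+D^2 .$$

Expanding $\|Gf\|^2/\kappa$ and subtracting gives

$$\|f\|^2-\|Rf\|^2\ge D^2-\frac{\|q\|^2}\kappa+\frac\Psi{K-1}, \tag{12}$$

where

$$\Psi=\Big(\sum_kv_k+\sum_S\xi_S\Big)^2-\|v\|^2-2\sum_S\xi_S\,v(S).$$

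We will twice use the following estimate. For any $S'\in\mathcal M$, write one factor $\beta_S$ as a sum over $l\in S$ and exchange the sums. At most $\Delta$ labels $l$ appear, so

$$\sum_{S\cap S'\ne\emptyset}n_S\beta_S^2\le\frac{\Delta}{K-\bar s}\,\max_l\,a_l\sum_{S\ni l}n_S\beta_S=\frac{\eta\theta}{K-1}. \tag{13}$$

*Bound on $q$.* Write $q=q'+q''$, with $q'_k=a_k\sum_{S\ni k}n_S\delta_S$ and $q''_k=\sum_{S\ni k}n_S\beta_S\delta_S$. Cauchy–Schwarz, the inequality $a(S)\le(K-1)\beta_S$ and (13) give

$$q_k'^2\le\theta\sum_{S\ni k}\frac{a_k}{a(S)}\,n_S\delta_S^2,\qquad q_k''^2\le\frac{\eta\theta}{K-1}\sum_{S\ni k}n_S\delta_S^2 .$$

Sum over $k$, and use $\bar s/(K-1)\le\eta$ when $\mathcal M\neq\emptyset$. This yields $\|q\|^2\le\theta(1+\eta)^2D^2$.

*Bound on $\Psi$.* Because $f_S\ge0$, we can split

$$\xi_S^-=\sum_{k\in S}t_{kS},\qquad0\le t_{kS}\le(K-1)n_S\beta_Sa_kv_k .$$

Put $t_k=\sum_{S\ni k}t_{kS}$, so that $t_k\le\theta v_k$. Also put

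$$u=v-t\ge(1-\theta)v,\qquad U=\sum_ku_k,\qquad E=\sum_S\xi_S^+,\qquad t_*=\max_St(S),$$

with $t_*=0$ if $\mathcal M$ is empty. We have $\sum_S\xi_S^-v(S)\ge t^\top v$ and $v(S)\le U+t_*$. Hence

$$\begin{aligned}\Psi&\ge(U+E)^2-\|v\|^2+2t^\top v-2E(U+t_*)\\&=U^2-\|u\|^2+\|t\|^2+E^2-2Et_*\\&\ge\sum_{k\ne l}u_ku_l-t_*^2 .\end{aligned}$$

Moreover, $t(S')\le\sum_{S\cap S'\ne\emptyset}\xi_S^-$. By Cauchy–Schwarz and (13), $t_*^2\le(K-1)\eta\theta D^2$.

Substituting both bounds into (12), we obtain

$$\|f\|^2-\|Rf\|^2\ge\big(1-\theta(1+3\eta+\eta^2)\big)D^2+\frac{(1-\theta)^2}{K-1}\sum_{k\ne l}v_kv_l .$$

So $R$ is a certificate. A tight vector has $\delta=0$ and at most one nonzero $v_k$, which makes it a multiple of some $y^k$.

**Step 4: We prove (a).** Apply Lemma A.1(b) to a limit point, with both regularization constants equal to $1$. Together with (9) and (11), it forces equality throughout. Thus $\widetilde h_i=\sum_{k\in S_i}x_k$ for non-negative $x_k$ with disjoint supports, and $\widetilde W=R\widetilde H^\top$. By (10), this is the classifier in (4). A sample with label set $\{k\}$ has margin $\sqrt{\kappa N_k}\,\|x_k\|^2$. This margin equals $1$, which gives the norms in (4).

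**Step 5: We prove (b).** At each minimizer, now put $R=-\nabla L(WH)/\lambda$. The first-order conditions read

$$\widetilde W=R\widetilde H^\top,\qquad\widetilde H=(\widetilde W^\top R)^+ .$$

Column $R_i$ sums to zero and is negative outside $S_i$. Therefore $\|R_i\|\le2\sum_{l\in S_i}|R_{li}|$.

Suppose a subsequence converges to a point of the form (4). For $l\in S_i$, apply the second condition to a coordinate in the support of $x_l$. This gives

$$R_{li}=\frac{a_l}{\sqrt\kappa}+o(1)\,(1+\|R_i\|).$$

Hence $R$ is bounded, and we pass to a limit of $R$ as well. The first condition then gives (10).

Let $S$ be the only member of $\mathcal M$ containing $k$, and sum the entries of (10) outside $S$. Each sample with label set $S$ contributes $-a(S)/\sqrt\kappa$. Each sample with label set $\{k\}$ contributes a non-positive amount. Therefore

$$\frac{n_S\,a(S)}{\sqrt\kappa}\le\frac{K-|S|}K\sqrt{\kappa N_k}.$$

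This says $\theta_k\le1$, a contradiction. ∎

## C Proof of Theorem 4.4 and Corollary 4.5

**Step 1: We choose the logits.** Let $\sigma$ be the logistic function, and put

$$\pi_k=\min\Big\{1,\frac{N\lambda}{\sqrt{N_k}\,(1-p_k)}\Big\}.$$

Define $b_k^*$ by $\sigma(b^*_k)=\pi_kp_k$. The definition of $m_k$ gives $\sigma(b_k^*+m_k)=1-\pi_k(1-p_k)$. For $Z^*_{ki}=b_k^*+m_ky^k_i$, we obtain $\nabla L(Z^*)=-\lambda R$ with

$$R_{ki}=\frac{\pi_k\,(y^k_i-p_k)}{N\lambda}.$$

Since $R\mathbf 1=0$, the bias does not contribute to $\langle R,Z\rangle$. The loss is strictly convex. So Lemma A.1(c) holds with its last condition replaced by $WH+b\mathbf 1^\top=Z^*$.

**Step 2: We show that $R$ is a certificate.** As in Appendix B, we may assume that $f\ge0$ depends only on the label set. Expand it in the basis

$$\chi_A(y)=\prod_{k\in A}\frac{y_k-p_k}{\sqrt{p_k(1-p_k)}},\qquad A\subseteq[K],$$

which is orthonormal for the empirical distribution.

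Let $T$ be the Markov operator that acts independently on the labels. It removes every label that is present, and it adds each absent label $k$ with probability $p_k/(1-p_k)<1$. A transition has positive probability exactly when the two sets are disjoint. Moreover,

$$T\chi_A=\prod_{k\in A}\Big(\frac{-p_k}{1-p_k}\Big)\chi_A .$$

The eigenvalue of $I-T$ is thus $0$ for $A=\emptyset$, equals $1/(1-p_k)$ for $A=\{k\}$, and is positive for all other $A$. Consequently,

$$\|Rf\|^2\le N\sum_k\frac{\hat f(\{k\})^2}{1-p_k}\le N\,\mathbb E[f\,(I-T)f]\le N\,\mathbb E f^2=\|f\|^2 .$$

**Step 3: We study equality.** Equality in the second inequality makes $f$ affine in the labels. Equality in the third gives $f_Sf_{S'}=0$ for disjoint $S,S'$. So $f_\emptyset=0$, and at most one $f_{\{k\}}$ is nonzero. Hence $f$ is a multiple of some $y^k$.

The vector $y^k$ is tight exactly when $\sqrt{N_k}(1-p_k)\ge N\lambda$, and in that case $Ry^k=\sqrt{N_k}\,e_k$. Equality in Lemma A.1(b) therefore gives the stated forms of $h_i$ and $w_k$, with $x_k=0$ for the other labels. The condition on the logits becomes $b=b^*$ and $w_k^\top x_k=m_k$, which gives the norms. All of these conditions can be met when $d\ge K$. ∎

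**Proof of Corollary 4.5.** For a fixed classifier, the objective is strongly convex in each $h_i$. At a minimizer, the features therefore depend only on the label set. In these variables the objective is continuous in the distribution $\mu$, and it is coercive uniformly for $\mu$ near $\mu^*$.

Suppose the claim fails along a sequence $\mu\to\mu^*$. After passing to a subsequence, the minimizers converge to a minimizer for $\mu^*$. The residuals $g_S=-\nabla\ell(z_S,S)$ then converge to the residuals $g_S^*$ of the certificate $R$ constructed for $\mu^*$.

Take a nonzero neuron $f$ that belongs to no label, and let $\omega$ be its column of $W$. The first-order conditions are

$$\lambda_W\,\omega=\mathbb E_\mu[f_S\,g_S],\qquad N\lambda_H\,f_S=(\omega^\top g_S)^+ .$$

Rescale the pair so that $\|\omega\|=1$, and pass to a limit $(\omega^*,f^*)$. Then $f^*\ne0$ and $f^*=(R^\top Rf^*)^+$, so $f^*$ is tight. It follows that $\omega^*$ is a positive multiple of $Pe_k$ for some $k$, or of $e_k$ in the binary case.

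In both cases, $\omega^{*\top}g^*_S$ is strictly positive for $k\in S$ and strictly negative for $k\notin S$. The same signs hold far enough along the sequence. Thus $f$ belongs to label $k$, a contradiction. ∎
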